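# The Bit Cost of Quantized Multi-kernel Gradients: Coupled Random Features and Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed online learning with $P$ Gaussian kernels and $D$ random features per kernel broadcasts $P$ quantized gradients per sample, using order $PD$ bits. We ask how far this cost can be reduced when every gradient must arrive without bias and with a fixed relative variance. For unrestricted inputs and features drawn independently across kernels, no quantizer improves the order $PD$. However, the kernels need not be independent. We construct a joint draw in which each kernel still has $D$ exactly i.i.d. Gaussian frequencies, yet $O(D)$ bits describe all $P$ feature vectors. This requires shared randomness, bandwidths within a constant factor of each other, and $P$ and the input dimension $d$ polynomial in $D$. For general bandwidths, and inputs in a ball whose radius is a large enough multiple of the widest bandwidth, we prove a lower bound for every joint draw and every quantizer. Under the same polynomial restriction, and up to an additive $O(\ln D)$, the bound is attained within a constant factor if $d\ge D$ or $d\le D/\ln D$, and within $O(\sqrt{\ln D})$ otherwise.**

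***Index Terms*—Multi-kernel learning, random features, quantization, couplings, communication lower bounds**

## I. Introduction

Nodes that learn a common nonlinear model from streaming data often cannot tell in advance which kernel suits the task. Online multi-kernel learning (OMKL) trains one model per kernel and weights the models by their past losses. Random features (RFs) [2] give each model a fixed size [3]. In a network, however, every additional kernel brings one more gradient to transmit.

Shen, Karimi-Bidhendi and Jafarkhani [1] apply the stochastic quantizer of [4], with $M$ levels, to each of the $P$ gradients. They count $2DP\log_2M$ bits per node and slot, and compare this with $32d$ bits for a raw sample. Their regret analysis uses two properties of the quantizer: it is unbiased, and its variance is bounded. Their experiments also favor increasing both $P$ and $D$. It is therefore natural to ask whether these two properties force the product $PD$.

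Later methods make the upload independent of $P$ by sending updates for only one or a few kernels per slot [5], [6], [7]. The receivers then lack a bounded-variance estimate of every gradient, since unbiased subsampling of the kernels multiplies the variance by order $P$. Lower bounds for gradient compression [8], [9], [10] concern arbitrary gradient vectors, whereas the $P$ feature vectors here are functions of one input. Quantizers for the RFs of a single kernel are studied in [11], [12], [13], and quantization of data instead of gradients in [14]. Frequencies have been coupled within one kernel to reduce approximation error [15]. We are not aware of earlier work that couples them across kernels to save bits.

In this paper, we show that the cost depends on the joint law of the frequencies across kernels, which the analysis in [1] never uses. Fix the relative variance, let the inputs range over $\mathbb R^d$, and let the bandwidths be within a constant factor of each other. With independent draws, the optimal cost is $\Theta(PD)$. With the best joint draw it is $\Theta(D)$, provided that $P$ and $d$ are polynomial in $D$. No individual kernel's features change in distribution, and two more bits per kernel suffice for a regret bound of the form given in [1]. We then treat general bandwidths and bounded inputs, where quantizing the input competes with quantizing the features.

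Our lower bounds concern the quantizer for one sample. They are not regret lower bounds. Indeed, for adversarial data, nodes that never communicate already attain the regret order of [1], up to logarithmic factors [7].

The constructions use subtractive dither [16] and the smoothing of a Gaussian modulo a lattice [17]. One of them needs many disjoint representations of the same quantity, as in locally decodable codes [18]. The lower bounds compare two inputs that produce the same message, in the spirit of lower bounds for locality-sensitive hashing [19].

Section II formulates the problem. Section III presents the draws and their codes, and Section IV states the communication and regret bounds. Section V evaluates the bit counts on an example, and Section VI lists what remains open.

## II. Preliminaries

### A. RF-based multi-kernel learning

Consider Gaussian kernels $\exp(-\|\mathbf x-\mathbf x'\|^2/2\sigma_p^2)$ with bandwidths $\sigma_1\le\dots\le\sigma_P$ and precisions $\tau_p:=\sigma_p^{-2}$. Kernel $p$ uses the feature map

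$$\mathbf z_p(\mathbf x)=\frac1{\sqrt D}\left[e^{\mathrm i\mathbf v_{p,0}^\top\mathbf x},\dots,e^{\mathrm i\mathbf v_{p,D-1}^\top\mathbf x}\right]^\top.\tag{1}$$

We identify $\mathbb C^D$ with $\mathbb R^{2D}$, so that (1) is the sine–cosine map of [1] and $\|\mathbf z_p(\mathbf x)\|=1$. Inputs lie in $\mathcal X_R:=\{\mathbf x\in\mathbb R^d:\|\mathbf x\|\le R\}$, where $R=\infty$ is allowed.

For a cost $\mathcal C$, the gradient of $\mathcal C(\boldsymbol\theta_p^\top\mathbf z_p(\mathbf x),y)$ is $c_p\mathbf z_p(\mathbf x)$ for a scalar $c_p$. The gradient of a regularizer is known to all nodes. Apart from scalars, a node therefore has to convey $\mathbf z_1(\mathbf x),\dots,\mathbf z_P(\mathbf x)$. Conversely, a general gradient quantizer must be able to convey these vectors, because they are the gradients of the hinge loss at $\boldsymbol\theta_p=\mathbf 0$ and $y=-1$.

### B. Draws and codes

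A *draw* $V$ consists of the frequencies and any auxiliary variables used to generate them. It is made offline and is known to all nodes. It is *admissible* if, for each $p$, the vectors $\mathbf v_{p,0},\dots,\mathbf v_{p,D-1}$ are i.i.d. $\mathcal N(\mathbf 0,\tau_p\mathbf I)$. In the *independent draw*, all $PD$ frequencies are independent.

An *$\omega$-code* maps $\mathbf x$ to a message of $b(V)$ bits, from which the receivers compute $\hat{\mathbf z}_1,\dots,\hat{\mathbf z}_P$. Both sides may use $V$ and shared randomness that is independent of $\mathbf x$. For almost every $V$, every $\mathbf x\in\mathcal X_R$ and every $p$, we require

$$\mathbb E[\hat{\mathbf z}_p\mid V]=\mathbf z_p(\mathbf x),\qquad\mathbb E\left[\|\hat{\mathbf z}_p-\mathbf z_p(\mathbf x)\|^2\mid V\right]\le\omega.\tag{2}$$

This is the guarantee of [1, Lemma 6], where $\omega=\min(2D/M^2,\sqrt{2D}/M)$. The *cost* of the code is $\mathbb E\,b(V)$.

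Let $B_{\rm ind}$ be the infimum of the cost under the independent draw. Let $B_{\rm opt}$ be its infimum over all admissible draws.

## III. Coupled and quantized features

### A. Dithered phases

Given a vector $\mathbf y$ and a step $\Delta>0$, let the shared dither $\boldsymbol\xi$ have i.i.d. entries uniform on $[0,\Delta)$. The sender rounds $(\mathbf y+\boldsymbol\xi)/\Delta$ to the nearest integer vector $\mathbf q$. The receiver forms $\hat{\mathbf y}=\Delta\mathbf q-\boldsymbol\xi$. Write $\operatorname{sinc}t:=\sin(t)/t$.

**Lemma 1:** *If $\|\mathbf a\|_\infty\Delta\le\pi$, then*

$$e^{\mathrm i\mathbf a^\top\hat{\mathbf y}}\Big/\prod_l\operatorname{sinc}(a_l\Delta/2)\tag{3}$$

*is unbiased for $e^{\mathrm i\mathbf a^\top\mathbf y}$, and its squared modulus is a constant at most $\exp(\|\mathbf a\|^2\Delta^2/8)$. If $\mathbf a$ is an integer vector and $\Delta=2\pi/K$ for an integer $K$, then (3) depends on $\mathbf q$ only modulo $K$.*

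*Proof:* The entries of $\hat{\mathbf y}-\mathbf y$ are i.i.d. uniform on $[-\Delta/2,\Delta/2]$, which gives unbiasedness. For $|t|\le\pi/2$, the product formula for the sine gives $-\ln\operatorname{sinc}t\le\frac43\sum_{l\ge1}t^2/(\pi l)^2\le t^2/4$. The last claim follows from periodicity. ■

Put $\gamma:=\min\{\pi,2\sqrt{\ln(1+\omega)}\}$. When $\|\mathbf a\|\Delta\le\gamma$, the squared modulus of (3) is at most $\sqrt{1+\omega}$. Hence one such estimate, or the product of two with independent dithers, has variance at most $\omega$.

Suppose now that each frequency is a sum of at most $s$ distinct members of a list of $G$ vectors, called *generators*. The *phase code* applies Lemma 1 to the $G$ inner products of $\mathbf x$ with the generators, taking $\mathbf a$ to be an indicator vector. With $K=\lceil2\pi\sqrt s/\gamma\rceil$, it is an $\omega$-code on all of $\mathbb R^d$ of length $\lceil G\log_2K\rceil$. The task is thus to build the $PD$ frequencies from few generators.

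### B. The pairing draw

Variances add under independent sums, and a given variance can be split in many ways. The simplest use of this fact is as follows.

**Lemma 2:** *Let $P\ge2$, and let the precisions be distinct and equally spaced. For every $d$ and every integer $K\ge2$, there is an admissible draw with an $\omega$-code on $\mathbb R^d$ of length $\lceil G\log_2K\rceil$, where*

$$\omega=\operatorname{sinc}(\pi/K)^{-4}-1,\qquad G\le\left(1+\sigma_P^2/\sigma_1^2\right)D+P.\tag{4}$$

*Proof:* Write the precisions as $\tau+lh$ for $l=0,\dots,P-1$, and put $A:=1+\lfloor\tau/h\rfloor$. Split the $D$ feature indices into $\lceil D/A\rceil$ blocks of size at most $A$. For a block of size $A'$, draw fresh independent generators

$$\mathbf u_n\sim\mathcal N(\mathbf 0,(\tau-nh)\mathbf I),\quad0\le n<A',\qquad\mathbf w_m\sim\mathcal N(\mathbf 0,mh\,\mathbf I),\quad0\le m\le A'+P-2.$$

Within this block, give the kernel of precision $\tau+lh$ the frequencies

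$$\mathbf u_n+\mathbf w_{n+l},\qquad0\le n<A'.\tag{5}$$

Each has covariance $(\tau+lh)\mathbf I$. For fixed $l$ they use disjoint pairs of generators, so they are independent. The number of generators is

$$G=2D+(P-1)\lceil D/A\rceil,\tag{6}$$

and $(P-1)/A\le(P-1)h/\tau=\sigma_P^2/\sigma_1^2-1$. Finally, apply (3) with two nonzero coefficients. ■

Appendix A extends (5) to unequally spaced precisions by using one generator per base-$D$ digit of the precision.

### C. Codes for low-dimensional inputs

Two further codes help when $d<D$. The *input code* applies Lemma 1 to $\mathbf x$ itself, and needs $R<\infty$.

The *lattice draw* removes this need. It makes the $n$th frequencies of different kernels congruent modulo a lattice. The sender then describes the $D$ phases of the common residues, together with $\mathbf x$ modulo the dual lattice. Details are in Appendix A.

Any of these codes can be used in Algorithm 1, where $J$ is the number of nodes and $\Pi$ is the projection onto $\{\|\boldsymbol\theta\|\le C_\theta\}$.

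**Algorithm 1** Coupled and quantized OMKL

1. Make an admissible draw. Set $\boldsymbol\theta_{p,1}=\mathbf 0$ and $w_{p,1}=1/P$.
2. In slot $t$, node $j$ predicts $\hat y_t^j=\sum_p\bar w_{p,t}\boldsymbol\theta_{p,t}^\top\mathbf z_p(\mathbf x_t^j)$, where $\bar w_{p,t}=w_{p,t}/\sum_qw_{q,t}$.
3. After seeing $y_t^j$, it broadcasts the codeword of $\mathbf x_t^j$, using fresh dithers. For each $p$, it also broadcasts independent random signs $\hat c_p^j\in\{\pm L\}$ and $\hat\ell_p^j\in\{\pm1\}$, whose means are the scalar $c_p$ and the loss of kernel $p$.
4. All nodes set $\boldsymbol\theta_{p,t+1}=\Pi\big(\boldsymbol\theta_{p,t}-\frac\eta J\sum_j\hat c_p^j\hat{\mathbf z}_p^j\big)$ and $w_{p,t+1}=w_{p,t}\exp\big(-\frac\eta J\sum_j\hat\ell_p^j\big)$.

## IV. Communication and regret analysis

We use the following conditions.

**(as1)** *The variance $\omega>0$ is fixed, and $8(1+\omega)^{3/2}\sigma_P\le R\le\infty$.*

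**(as2)** *We have $D\ge2$ and $P\sqrt d\le D^k$ for a fixed integer $k\ge1$.*

The positive constants $c$ and $C$ depend only on $\omega$, and also on $k$ when (as2) is assumed. The first result gives the costs of the codes in Section III.

**Lemma 3:** *Assume (as1). Consider a subset of $P'$ kernels with smallest bandwidth $\sigma_-$ and largest bandwidth $\sigma_+$. The following costs suffice for an $\omega$-code for this subset.*

*(a) Under any admissible draw, $CP'D$. If $R<\infty$, also $C\big(d\ln(R/\sigma_-)+\ln(PD)\big)$.*

*(b) If (as2) holds and $\sigma_+^2\le2\sigma_-^2$, then $CD$ under a suitable admissible draw.*

*(c) If (as2) holds, then $C\big(D+d\ln D+d\ln(\sigma_+/\sigma_-)\big)$ under a suitable admissible draw.*

*Proof:* See Appendix A. ■

For the independent draw, the two codes in (a) are essentially all that can be done.

**Theorem 1:** *Under (as1),*

$$c\,\Psi_{\rm ind}\le B_{\rm ind}\le C\big(\Psi_{\rm ind}+\ln(PD)\big),\qquad\Psi_{\rm ind}:=\max_{1\le p\le P}\min\left\{pD,\;d\ln\frac R{\sigma_p}\right\}.\tag{7}$$

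*Proof:* See Appendices B and C. ■

Theorem 1 sharpens the comparison between gradients and raw data in [1, Eq. (19)]. Up to the error terms in (7), it is optimal to send phases for the narrowest kernels and one quantized input for the rest. If $R=\infty$ or $d\ge PD$, then $B_{\rm ind}=\Theta(PD)$.

For general draws, let $d_*:=\min\{d,D\}$, $\sigma_{P+1}:=R$ and $\delta_p:=\ln(\sigma_{p+1}/\sigma_p)$. Define

$$\Psi:=\sum_{p=1}^P\min\{D,\;d_*\delta_p\},\qquad\Gamma:=\min\left\{\frac D{d_*},\;1+\frac{d\ln D}D\right\}.\tag{8}$$

**Theorem 2:** *Under (as1), $B_{\rm opt}\ge c\,\Psi$. Under (as1) and (as2),*

$$B_{\rm opt}\le C\big(\Gamma\,\Psi+\ln D\big).\tag{9}$$

*Here $\Gamma\le2$ if $d\ge D$ or $d\le D/\ln D$, and $\Gamma\le1+\sqrt{\ln D}$ always.*

*Proof:* See Appendices B and C. ■

**Remark 1:** For $d\ge D$, the quantity $\Psi$ is within a constant factor of $D$ times the number of octaves that contain a bandwidth. Thus, under (as1) and (as2), the optimal cost in high dimension counts occupied octaves, regardless of how many kernels each one holds.

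**Remark 2:** Let $R=\infty$, and let $\sigma_P/\sigma_1$ be bounded by a constant. Under (as2), Lemma 3(b) and the two theorems give

$$B_{\rm ind}=\Theta(PD),\qquad B_{\rm opt}=\Theta(D),$$

with no factor $\Gamma$. Coupling saves a factor of order $P$, and no further order can be saved.

The saving carries over to the learning algorithm.

**Corollary 1:** *Let $\mathcal C$ be convex and $L$-Lipschitz in the prediction, with values in $[-1,1]$ for predictions of magnitude at most $C_\theta$. Run Algorithm 1 with an $\omega$-code and $0<\eta\le1$, so that each broadcast has $b(V)+2P$ bits. For almost every draw, every fixed data sequence with inputs in $\mathcal X_R$, every $p$ and every $\|\boldsymbol\theta\|\le C_\theta$,*

$$\mathbb E\sum_{t=1}^T\sum_{j=1}^J\left[\mathcal C(\hat y_t^j,y_t^j)-\mathcal C(\boldsymbol\theta^\top\mathbf z_p(\mathbf x_t^j),y_t^j)\right]\le\frac{J\ln P}\eta+\frac{J\|\boldsymbol\theta\|^2}{2\eta}+\frac{\eta(J+1+\omega)L^2T}2+\eta JT.\tag{10}$$

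*Proof:* See Appendix D. ■

This is the bound of [1, Theorem 1] for unregularized losses, with its quantization term $J\sigma_L^2$ replaced by $(1+\omega)L^2$. Every RF approximation guarantee for an individual kernel remains valid, because that kernel's features have the usual law. Statements that rely on independence between different kernels need not remain valid.

## V. Numerical illustration

Table I evaluates the bit counts; it is not an experiment on data. We take $D=50$, as in the classification tests of [1], and equally spaced precisions with $\sigma_P^2=2\sigma_1^2$. Then $A=P$ in (6). The counts hold in every dimension and for unbounded inputs. All rows exclude the per-kernel scalars.

Table I: Bits per node and slot.

| Scheme | Guaranteed $\omega$ | $P=5$ | $P=10$ | $P=25$ | $P=50$ |
|---|---|---|---|---|---|
| Count in [1], $M=16$ | 0.40 | 2000 | 4000 | 10000 | 20000 |
| Independent draw, phase code, $K=4$ | 0.24 | 500 | 1000 | 2500 | 5000 |
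| Pairing draw, phase code, $K=8$ | 0.11 | 420 | 435 | 444 | 447 |

## VI. Conclusion

For unbiased quantization at a fixed variance, the product $PD$ is the price of drawing the kernels independently. Under (as2), coupling the draws makes a band of nearby kernels as cheap, in order, as one kernel. Three questions remain open: (i) the factor of at most $O(\sqrt{\ln D})$ in Theorem 2 when $D/\ln D<d<D$; (ii) the optimal cost for unequally spaced precisions when (as2) fails; and (iii) the sharp dependence on $\omega$, and the cost of coding a mini-batch average instead of one sample.

## Appendix A
## Proof of Lemma 3

For any admissible draw, let $\nu$ be the largest norm of a frequency in the subset. Gaussian concentration and the maximal inequality for sub-Gaussian variables, which needs no independence, give

$$\mathbb E\nu\le\big(\sqrt d+\sqrt{2\ln(PD)}\big)/\sigma_-.\tag{11}$$

*Part (a).* The first bound is the phase code with each frequency as its own generator.

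For the second, apply Lemma 1 with $\mathbf y=\mathbf x$, $\mathbf a=\mathbf v_{p,n}$ and $\Delta=\gamma/\nu$. The cubes of side $\Delta$ centered at the possible points $\Delta\mathbf q$ have disjoint interiors and lie in the ball of radius $R+2\Delta\sqrt d$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence

$$b(V)\le1+d\log_2\left(10+\frac{5R\nu}{\gamma\sqrt d}\right).$$

Now use Jensen's inequality, (11), $R\ge8\sigma_-$, and $d\ln\big(1+\sqrt{2\ln(PD)/d}\big)\le d+\ln(PD)$.

*A repair step.* In parts (b) and (c) we first construct proposals $\mathbf v'_{p,n}$. For each $p$, they will be i.i.d. in $n$, and their common law will be within total variation distance $1/P$ of $\mathcal N(\mathbf 0,\tau_p\mathbf I)$.

Pass each proposal through a maximal coupling with this Gaussian, using independent randomness for each pair $(p,n)$. The resulting draw is exactly admissible. Each proposal is changed with probability at most $1/P$, so at most $D$ proposals are changed in expectation. The changed frequencies are known to all nodes and are coded as their own generators, at cost at most $CD$. It remains to code the unchanged ones.

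*Part (b).* By scaling, assume that the precisions in the subset lie in $[1,2]$. Choose digits $a_{p,s}\in\{0,\dots,D-1\}$ such that

$$\tau_p':=1+\sum_{s=1}^ka_{p,s}D^{-s}\quad\text{satisfies}\quad0\le\tau_p-\tau'_p\le D^{-k}.$$

Draw independent generators

$$\mathbf u_n\sim\mathcal N\Big(\mathbf 0,\Big(1-n\sum_{s=1}^kD^{-s}\Big)\mathbf I\Big),\qquad\mathbf w_{s,m}\sim\mathcal N(\mathbf 0,mD^{-s}\mathbf I),$$

for $0\le n<D$, $1\le s\le k$ and $0\le m\le2D-2$. The first variance is positive because $(D-1)\sum_{s=1}^kD^{-s}<1$. Propose

$$\mathbf v'_{p,n}:=\mathbf u_n+\sum_{s=1}^k\mathbf w_{s,\,n+a_{p,s}}.\tag{12}$$

The terms in $n$ cancel in the variance, so (12) has law $\mathcal N(\mathbf 0,\tau_p'\mathbf I)$. For fixed $p$, different values of $n$ use disjoint generators, so the proposals are independent.

With $r=\tau_p/\tau_p'\in[1,1+D^{-k}]$, the relative entropy of the target law with respect to the proposal law is $\frac d2(r-1-\ln r)\le dD^{-2k}/4$. Pinsker's inequality and (as2) bound the total variation distance by $1/P$.

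There are at most $(2k+1)D$ generators, and each proposal uses $k+1$ of them. The phase code therefore costs at most $CD$.

*Part (c).* Put $\varepsilon:=1/(\sigma_+\sqrt{\ln(ePd)})$. Draw $\mathbf u_0,\dots,\mathbf u_{D-1}$ i.i.d. uniform on $[0,\varepsilon)^d$. Given these, draw each $\mathbf v'_{p,n}$ independently from the coset $\mathbf u_n+\varepsilon\mathbb Z^d$, with probabilities proportional to the density of $\mathcal N(\mathbf 0,\tau_p\mathbf I)$.

The proposal and the target have the same conditional law given their residue modulo $\varepsilon\mathbb Z^d$. Their total variation distance thus equals that between the residues. By Poisson summation, one coordinate of the Gaussian residue has density

$$\frac1\varepsilon\Big(1+2\sum_{l\ge1}e^{-2\pi^2l^2\tau_p/\varepsilon^2}\cos(2\pi lu/\varepsilon)\Big).$$

Its distance from the uniform law is at most $\sum_{l\ge1}(ePd)^{-2\pi^2l^2}\le1/(Pd)$. Summing over the $d$ coordinates gives the required bound $1/P$.

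An unchanged frequency has the form $\mathbf u_n+\varepsilon\mathbf a$, with $\mathbf a\in\mathbb Z^d$ and $\|\mathbf a\|\le\nu/\varepsilon+\sqrt d$. Its feature is the product of $e^{\mathrm i\mathbf u_n^\top\mathbf x}$ and $e^{\mathrm i\mathbf a^\top(\varepsilon\mathbf x)}$. Code the first factors by the phase code, at cost $CD$. For the second factors, apply Lemma 1 to $\mathbf y=\varepsilon\mathbf x$, with an independent dither and

$$\Delta=2\pi/K,\qquad K=\big\lceil2\pi(\nu/\varepsilon+\sqrt d)/\gamma\big\rceil.$$

This takes $\lceil d\log_2K\rceil$ bits. By (11), Jensen's inequality and (as2), $\mathbb E\ln K\le\ln(\sigma_+/\sigma_-)+C\ln D$. The product of the two estimates is unbiased and has variance at most $\omega$. ■

## Appendix B
## Proof of the lower bounds in Theorems 1 and 2

We first bound the information needed at a single scale. Mutual information is measured in nats.

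**Lemma 4:** *Let $0<\alpha\le1$. Let $V$ determine independent vectors $\mathbf v_l\sim\mathcal N(\mathbf 0,s_l^{-2}\mathbf I)$, $l=1,\dots,n$, with all $s_l\le\sigma$, and put $\boldsymbol\zeta(\mathbf y):=n^{-1/2}(e^{\mathrm i\mathbf v_l^\top\mathbf y})_{l\le n}$. Let $Y$ be uniform on the ball of radius $r\ge8\alpha^{-3/2}\sigma$, and independent of a pair $(V,W)$. Suppose that some function of $(V,W,\mathsf M)$ estimates $\boldsymbol\zeta(Y)$ with mean squared error at most $1-\alpha$. Then*

$$I(Y;\mathsf M\mid V,W)\ge c_\alpha\min\{n,\;d\ln(r/\sigma)\},\tag{13}$$

*where $c_\alpha>0$ depends only on $\alpha$.*

*Proof:* Write $S=(V,W,\mathsf M)$ and $I=I(Y;\mathsf M\mid V,W)=I(Y;S)$. Let $Y'$ be a conditionally independent copy of $Y$ given $S$, and put

$$Z:=\frac1n\sum_{l=1}^n\cos\big(\mathbf v_l^\top(Y-Y')\big)\in[-1,1].$$

Let $\mathbb P$ be the law of $(V,Y,Y')$, and let $\mathbb Q$ be the product of its three marginals. Since $Y'$ is independent of $V$, data processing gives

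$$\mathrm{KL}(\mathbb P\|\mathbb Q)=I(Y;Y',V)\le I.\tag{14}$$

The conditional mean is the best estimator and $\|\boldsymbol\zeta\|=1$, so

$$\mathbb E_{\mathbb P}Z=\mathbb E\big\|\mathbb E[\boldsymbol\zeta(Y)\mid S]\big\|^2\ge\alpha.$$

In particular, $\mathbb P(Z\ge\alpha/2)\ge\alpha/2$.

Next consider $\mathbb Q$, and put $\lambda:=2/\sqrt\alpha$. Comparing volumes,

$$\mathbb Q(\|Y-Y'\|<\lambda\sigma)\le(\lambda\sigma/r)^d\le\alpha/4.$$

Given $Y,Y'$ at distance at least $\lambda\sigma$, the $n$ cosines are independent, with means at most $e^{-\lambda^2/2}\le\alpha/4$. Hence $\mathbb E_{\mathbb Q}Z\le\alpha/2$. Hoeffding's inequality also gives

$$\mathbb Q(Z\ge\alpha/2)\le2e^{-t},\qquad t:=\min\left\{\frac{\alpha^2n}{32},\;d\ln\frac r{\lambda\sigma}\right\}.$$

For any event $E$, we have $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\ln(1/\mathbb Q(E))-\ln2$. With (14), this yields $I\ge\alpha t/2-2$.

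The means of $Z$ differ by at least $\alpha/2$, so the total variation distance between $\mathbb P$ and $\mathbb Q$ is at least $\alpha/4$. Pinsker's inequality yields $I\ge\alpha^2/8$. Combining the two bounds gives $\alpha t/2\le(1+16/\alpha^2)I$.

Finally, $r/\sigma\ge\lambda^2$ implies $\ln(r/\lambda\sigma)\ge\frac12\ln(r/\sigma)$, and (13) follows. ■

A code on $\mathbb R^d$ restricts to every ball. We may therefore assume $R<\infty$ and obtain the case $R=\infty$ by taking a limit.

Fix an $\omega$-code with message $\mathsf M$ and cost $B$, and let $U$ denote its shared randomness. Then $H(\mathsf M\mid V,U)\le B\ln2$ for any input distribution. With $\alpha_0:=1/(1+\omega)$, condition (2) gives

$$\mathbb E\|\alpha_0\hat{\mathbf z}_p-\mathbf z_p(\mathbf x)\|^2\le\alpha_0^2(1+\omega)-2\alpha_0+1=1-\alpha_0.\tag{15}$$

Only (15) is used below. The lower bounds thus also cover biased compressors whose mean squared error is bounded away from one.

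*Theorem 1.* Fix $p$ and take the input uniform on $\mathcal X_R$. Stack the first $p$ feature vectors and divide by $\sqrt p$. Under the independent draw, (as1) and (15) allow us to apply Lemma 4 with $n=pD$, $\sigma=\sigma_p$, $r=R$, $\alpha=\alpha_0$ and $W=U$. This gives $B\ge c\min\{pD,d\ln(R/\sigma_p)\}$. Maximizing over $p$ proves the claim.

*Theorem 2.* Let the draw be any admissible one. The preceding argument, applied to kernel $P$ alone, gives

$$B\ge c\,d_*.\tag{16}$$

To add up the contributions of different scales, set

$$\alpha:=\alpha_0/4,\qquad\beta:=\alpha/2,\qquad\rho:=16\alpha^{-5/2}.$$

Starting from the index $P+1$, repeatedly select the largest index whose bandwidth is at most $1/\rho$ times the previous one. This yields indices $p_1<\dots<p_q<p_{q+1}=P+1$, possibly with $q=0$. Write $s_j:=\sigma_{p_j}$, so that $s_{j+1}\ge\rho s_j$ and $s_{q+1}=R$.

Let $Y_1,\dots,Y_q$ be independent of each other and of $(V,U)$, with $Y_j$ uniform on the ball of radius $\beta s_{j+1}$. Use $X=\sum_jY_j$ as the input. Its norm is at most $2\beta R\le R$.

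Fix $j$, and let $W_j:=(U,Y_{j+1},\dots,Y_q)$. Multiply the $n$th entry of $\alpha_0\hat{\mathbf z}_{p_j}$ by $\exp(-\mathrm i\mathbf v_{p_j,n}^\top\sum_{l>j}Y_l)$. This operation is an isometry determined by $(V,W_j)$. By (15), the result estimates $\mathbf z_{p_j}(\sum_{l\le j}Y_l)$ with mean squared error at most $1-\alpha_0$.

The finer components have little effect on this kernel. Since $\|\sum_{l<j}Y_l\|\le2\beta s_j$ and $|e^{\mathrm it}-1|\le|t|$,

$$\mathbb E\Big\|\mathbf z_{p_j}\Big(\sum_{l\le j}Y_l\Big)-\mathbf z_{p_j}(Y_j)\Big\|^2\le\frac1{s_j^2}\,\mathbb E\Big\|\sum_{l<j}Y_l\Big\|^2\le4\beta^2.$$

The same function of $(V,W_j,\mathsf M)$ therefore estimates $\mathbf z_{p_j}(Y_j)$ with root mean squared error at most $\sqrt{1-\alpha_0}+2\beta\le1-\alpha$. Its mean squared error is then also at most $1-\alpha$.

We have $\beta\rho=8\alpha^{-3/2}$, so Lemma 4 applies with $n=D$, $\sigma=s_j$ and $r=\beta s_{j+1}$. It uses only the law of the frequencies of kernel $p_j$. Since $\rho\ge\beta^{-2}$, we also have $\ln(r/\sigma)\ge\frac12\ln(s_{j+1}/s_j)$. The chain rule now gives

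$$B\ln2\ge\sum_{j=1}^qI(Y_j;\mathsf M\mid V,W_j)\ge c\sum_{j=1}^q\psi_j,\qquad\psi_j:=\min\left\{D,\;d_*\ln\frac{s_{j+1}}{s_j}\right\}.\tag{17}$$

It remains to compare (17) with $\Psi$. The selected index $p_j$ contributes at most $\psi_j$ to $\Psi$. The unselected indices form at most $q+1$ runs. By the selection rule, the gaps $\delta_p$ in each run sum to less than $\ln\rho$. As $\psi_j\ge d_*$,

$$\Psi\le\sum_j\psi_j+(q+1)d_*\ln\rho\le(1+\ln\rho)\sum_j\psi_j+d_*\ln\rho.$$

Together with (16) and (17), this gives $\Psi\le CB$. ■

## Appendix C
## Proof of the upper bounds in Theorems 1 and 2

Draws and codes for disjoint subsets of kernels can be combined, and their costs add.

*Theorem 1.* Let $p$ be the first index with $pD\ge d\ln(R/\sigma_p)$, and set $p=P+1$ if there is none. Use the phase code for the kernels before $p$. By the minimality of $p$, we have $(p-1)D\le\Psi_{\rm ind}$. If $p\le P$, use the input code for the remaining kernels; in this case $d\ln(R/\sigma_p)\le\Psi_{\rm ind}$. Lemma 3(a) completes the proof.

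*Theorem 2.* We give two constructions, one for each term in $\Gamma$.

For the first, put $h_0:=\ln\sqrt2$. Starting from the smallest bandwidth, greedily form groups whose log-bandwidths span at most $h_0$. Let $N$ be the number of groups. The intervals $[\ln\sigma_p,\ln\sigma_p+h_0]$ belonging to the first members of the groups are disjoint. The union of these intervals over all $p$ has length $\sum_p\min\{h_0,\delta_p\}$, since $\delta_P\ge h_0$. Thus

$$Nh_0\le\sum_p\min\{1,\delta_p\}\le\Psi/d_*.$$

Lemma 3(b) gives a cost of at most $CND\le C'(D/d_*)\Psi$. This settles the case $d\ge D$.

For the second, let $d<D$. Cut the ordered list of kernels after every index $p\le P$ with $d\delta_p\ge D$. A group that ends at a cut contributes exactly $D+d\ln(\sigma_+/\sigma_-)$ to $\Psi$. By Lemma 3(c), its cost is at most $C(1+d\ln D/D)$ times this contribution.

If the last group does not end at a cut, then $R<\infty$, and the group contributes $d\ln(R/\sigma_-)$ to $\Psi$. The input code costs at most $C$ times this contribution, plus $C\ln(PD)$. By (as2), $\ln(PD)\le(k+1)\ln D$.

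Taking the cheaper construction proves (9). The bound $\Gamma\le2$ in the stated ranges is immediate from (8). For the general bound, use the first term of $\Gamma$ when $D/d_*\le1+\sqrt{\ln D}$, and the second term otherwise. ■

## Appendix D
## Proof of Corollary 1

We follow the argument of [1]. Condition on the draw. Let $F_{p,t}(\boldsymbol\theta)$ be the loss of kernel $p$ in slot $t$, averaged over the nodes. Let $\tilde{\mathbf g}_{p,t}$ and $\tilde\ell_{p,t}$ be the node averages of $\hat c_p^j\hat{\mathbf z}_p^j$ and $\hat\ell_p^j$.

Given the past, $\tilde{\mathbf g}_{p,t}$ is unbiased for a subgradient of $F_{p,t}$ at $\boldsymbol\theta_{p,t}$ of norm at most $L$. Its $J$ summands are independent, each with second moment at most $(1+\omega)L^2$. Hence

$$\mathbb E\|\tilde{\mathbf g}_{p,t}\|^2\le L^2+(1+\omega)L^2/J.$$

Expanding $\|\boldsymbol\theta_{p,t+1}-\boldsymbol\theta\|^2$, using that $\Pi$ is nonexpansive, and telescoping gives

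$$\mathbb E\sum_t\big[F_{p,t}(\boldsymbol\theta_{p,t})-F_{p,t}(\boldsymbol\theta)\big]\le\frac{\|\boldsymbol\theta\|^2}{2\eta}+\frac{\eta TL^2}2\Big(1+\frac{1+\omega}J\Big).\tag{18}$$

Since $|\tilde\ell_{p,t}|\le1$ and $e^{-u}\le1-u+u^2$ for $|u|\le1$, comparing $\sum_qw_{q,T+1}$ with $w_{p,T+1}$ gives, on every sample path,

$$\sum_t\sum_q\bar w_{q,t}\tilde\ell_{q,t}-\sum_t\tilde\ell_{p,t}\le\frac{\ln P}\eta+\eta T.\tag{19}$$

Given the past, $\tilde\ell_{q,t}$ has mean $F_{q,t}(\boldsymbol\theta_{q,t})$. By convexity, the node-averaged loss of the combined prediction is at most $\sum_q\bar w_{q,t}F_{q,t}(\boldsymbol\theta_{q,t})$. Take expectations in (19), add (18), and multiply by $J$ to obtain (10). ■
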